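\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}
\parskip\smallskipamount

\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newenvironment{proof}{\par\noindent\textbf{Proof.}}{\qed\par\smallskip}

\def\Exp{$\forall$Exp+Res}
\def\EFred{EF+$\forall$red}
\def\LQU{LQU$^+$}
\def\sel{\mathrm{SEL}}
\def\FPNP{\mathrm{FP}^{\mathrm{NP}}}
\def\by#1{\quad\stackrel{\mathrm{#1}}{\longrightarrow}\quad}
\def\<#1>{\langle#1\rangle}

\begin{document}

\title{Short Proofs with Hard Strategies:\\ The Symmetry Rule in QBF Expansion Calculi}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kauers and Seidl added a symmetry rule S to Q-resolution and asked for its effect on stronger
QBF calculi. We show that the effect depends on how universal variables are handled.
For Q-resolution, \LQU\ and extended Frege with universal reduction, winning strategies can still be
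extracted in polynomial time with an NP oracle. For the expansion calculi \Exp\ and IR-calc, the rule
makes strategy extraction PSPACE-hard. Hence, unless the polynomial hierarchy collapses,
expansion with S is simulated neither by these reduction calculi with S nor by
lex-leader symmetry breaking in any of the five calculi.
We also determine its strength up to a strategy-preserving re-encoding that depends on a size bound:
it is equivalent to extended Frege on expansions whose instances are computed by circuits.
The overhead is quasi-polynomial, and polynomial for logarithmically many quantifier blocks.
In the same sense, \Exp+S simulates all five calculi with~S.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A quantified Boolean formula (QBF) $\Phi=P.\phi$ describes a game. Two players assign the variables
in the order of the prefix~$P$, and the universal player wins if $\phi$ ends up false.
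For the standard solver calculi, a winning strategy for this player can be computed from a refutation
in polynomial time. This property, called strategy extraction, is used both for certification and for
lower bounds. The calculi come in two kinds. \emph{Reduction calculi} include Q-Res,
\LQU~\cite{BWJ} and extended Frege (EF) with universal reduction, \EFred~\cite{BBCP}.
\emph{Expansion calculi} include \Exp~\cite{JM} and IR-calc~\cite{BCJ}.
The strongest of the five is \EFred, which p-simulates the other four~\cite{CS}.

Kauers and Seidl~\cite{KS} shortened Q-Res proofs in two ways, by symmetry breakers and by a
symmetry rule~S modelled on the propositional one~\cite{Kri,Urq}. They left open what S does
to stronger calculi. We answer this for the five calculi above, and find that S overturns their order.
\begin{itemize}
\item Strategy extraction for \Exp+S and IR-calc+S is PSPACE-hard. For the three reduction calculi
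with~S, polynomial time with an NP oracle suffices (Section~\ref{sec:rule}). Lex-leader symmetry breakers
preserve the latter bound (Section~\ref{sec:breakers}). So \EFred+S does not simulate \Exp+S unless
the polynomial hierarchy collapses (Section~\ref{sec:cons}).
\item All five calculi with S are p-simulated by a calculus CExp, in which the instances of an
expansion are computed by circuits and refuted in EF. Conversely, \Exp+S simulates CExp after a
strategy-preserving re-encoding that depends only on the formula and a size bound
(Section~\ref{sec:cexp}). With $d$ universal blocks, size $N$ grows to at most
$\min\{N^{O(1+\log d)},(2^dN)^{O(1)}\}$.
\end{itemize}

Previous work on S has varied the rule and kept resolution as the base. It covers
recomputed symmetries~\cite{BB}, homomorphisms~\cite{SSS} and, for SAT, symmetries of small
support~\cite{Gae}. Closest to our hardness result is the theorem of Chew and Clymo~\cite{CC} that strategy
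extraction for QRAT is PSPACE-hard. Our first formula family is a symmetric version of their
Select formulas. Their refutations use extension variables, while ours use only resolution and~S.
CExp is related to Egly's calculi, which instantiate universal variables by existential
ones~\cite{Egl}, and to Student--Teacher games. Buss and Pudl\'ak~\cite{BP} study the trees of
oblivious games of this kind, including universal ones. In CExp the tree depends on the answers,
and we handle this with universal trees of the kind known from~\cite{GL} and from parity
games~\cite{CDF}. The idea that renaming can replace extension comes from
renaming Frege~\cite{Bus} and the Haj\'os calculus~\cite{PU}. Simulations up to a re-encoding are
called effective in~\cite{PS}. It is shown there that arbitrary re-encodings make even the weak system $G_0$
universal for QBF, which is why we require ours to preserve strategies.

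We use the following notation. The matrix $\phi$ is a set of non-tautological clauses, and
\[
 P=\exists X_0\,\forall U_1\,\exists X_1\cdots\forall U_d\,\exists X_d\qquad(d\geq1),
\]
where only $X_0$ and $X_d$ may be empty. A \emph{symmetry} is a permutation of the literals that
commutes with negation, preserves every block, and maps $\phi$ onto itself. This can be checked in polynomial time.
We identify an assignment with the set of literals it makes true, so symmetries act on assignments.

The clauses of \Exp\ consist of existential literals $l^\tau$ annotated by assignments $\tau$ to the
universal variables. Only the part of $\tau$ on the blocks before $l$ counts. The rules of \Exp+S are:
\begin{enumerate}
\item[A] If $C\in\phi$ and $\tau$ falsifies all universal literals of $C$, derive
 $\{l^\tau: l\in C\text{ existential}\}$.
\item[R] From $C\lor x^\tau$ and $C'\lor\bar x^\tau$, derive $C\lor C'$.
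\item[S] From $C$ and a symmetry $\sigma$, derive $\sigma(C)$, where $\sigma(l^\tau)=\sigma(l)^{\sigma(\tau)}$.
\end{enumerate}
In IR-calc, annotations may be partial, and in rule A the assignment $\tau$ covers exactly the universal
variables of~$C$. An instantiation by a partial assignment $\alpha$ replaces every annotation
$\tau$ in a clause by $\tau\circ\alpha$, which extends $\tau$ by the values of $\alpha$ where $\tau$ is undefined.
Clearly IR-calc+S p-simulates \Exp+S.

In a clause of \LQU, a universal variable may also occur in merged form~$u^*$. The pivot $y$ of a
resolution step is unmerged and may be existential or universal. If another variable occurs in both
premises, and not as the same unmerged literal, then it must be universal and lie in a later block than~$y$,
and it is merged in the resolvent. Reduction deletes a universal variable from a clause that has no
existential variable in a later block. Q-Res is the fragment without merging and universal pivots.
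The lines of \EFred\ are Boolean circuits over the variables of~$\Phi$. Besides the propositional rules,
there is a reduction rule that substitutes a constant for a universal variable in a line that has no
variable in a later block. In these three calculi, S applies a symmetry to a line.
In all five, a symmetry maps derivations to derivations, so S is sound by the argument in~\cite{KS}.
The size of a refutation includes the formula and the symmetries used.

A calculus has \emph{strategy extraction} in a complexity class if some function in the class maps a
formula, a refutation and a position of the game to a move, in such a way that the universal player wins
by following these moves. Polynomial space always suffices. We write $\FPNP$ for polynomial time with an NP oracle.

\section{Formula Families}\label{sec:families}

In the first family, the existential player writes down a QBF, the universal player chooses a side,
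and then they play on that QBF. Split the indices $1,\dots,kn$ into $k$ consecutive groups of size~$n$.
Let $\mathbf z_j$ consist of the variables $z_i$ with $i$ in the $j$th group, and define
$\mathbf x_j$ and $\mathbf a_j$ likewise. Let $\mathcal K$ be the set of non-tautological clauses with one
to three literals over the~$z_i$. For a literal or clause $K$, obtain $K'$ by replacing $z_i$ with $x_i$ in
odd-numbered groups and with $a_i$ in even-numbered groups. Obtain $K''$ by the opposite replacement.

\begin{defn}
The formula $\sel_{k,n}$ has the prefix
\[
 \exists(c_K)_{K\in\mathcal K}\ \forall u\ \exists\mathbf x_1\forall\mathbf a_1\cdots
 \exists\mathbf x_k\forall\mathbf a_k\ \exists(t_K)_{K\in\mathcal K}
\]
and these clauses:
\begin{itemize}
\item $B_K=(\bar u\lor\bar c_K\lor K')$ and $C_K=(u\lor\bar t_K\lor c_K)$ for $K\in\mathcal K$,
\item $D_{K,l}=(u\lor\bar t_K\lor\overline{l''})$ for $K\in\mathcal K$ and $l\in K$,
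\item $E=(u\lor\bigvee_{K\in\mathcal K}t_K)$.
\end{itemize}
\end{defn}

An assignment $c$ to the first block describes the QBF
\[
 \Psi_c=\exists\mathbf z_1\forall\mathbf z_2\exists\mathbf z_3\cdots\bigwedge_{K:\,c_K=1}K .
\]
After $c$ is played, the move $u=1$ leaves a formula equivalent to $\Psi_c$, and the move $u=0$ leaves one
equivalent to~$\neg\Psi_c$. So $\sel_{k,n}$ is false, and
\begin{equation}\label{eq:move}
 \text{every winning strategy plays $u=0$ if and only if $\Psi_c$ is true.}
\end{equation}
Deciding $\Psi_c$ is $\Sigma^p_k$-complete for fixed odd $k$, and PSPACE-complete for $k=n$~\cite{Sto}.
For each $i$, there is a symmetry $\sigma_i$ that negates $x_i$ and $a_i$ and permutes the $c_K$ and the
$t_K$ by negating $z_i$ in the index~$K$.

The second family is our re-encoding. It adds unconstrained variables $e_1,\dots,e_m$, called
\emph{registers}. The universal player no longer chooses a value, but points to a register literal that
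has this value. Let $\Lambda$ be the set of the $2m$ register literals, and let $\mathcal L$ be the set of
non-tautological clauses with one to three literals from~$\Lambda$.

\begin{defn}
For $\Phi=P.\phi$ and $m\geq1$, the \emph{lifting} $\Phi^{[m]}$ has these clauses:
\begin{itemize}
\item the clauses of $\phi$,
\item the usual clauses for $w_K\leftrightarrow K$, for $K\in\mathcal L$,
\item the four clauses for $q_{x,\ell}\leftrightarrow(x\leftrightarrow\ell)$, for $x\in X_0\cup\dots\cup X_d$ and $\ell\in\Lambda$,
\item the two clauses for
 $\bigl(p_{u,\ell}\land\bigwedge_{\ell'\neq\ell}\bar p_{u,\ell'}\bigr)\to(u\leftrightarrow\ell)$,
 for $u\in U_1\cup\dots\cup U_d$ and $\ell\in\Lambda$.
\end{itemize}
In the prefix, the registers and the $w_K$ join the block of $X_0$, and $q_{x,\ell}$ joins the block of~$x$.
The $k$th universal block consists of the \emph{selectors} $p_{u,\ell}$ with $u\in U_k$.
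The variables of $U_k$ become existential and join the block of~$X_k$.
\end{defn}

The lifting has size polynomial in $|\Phi|$ and $m$, and it has $d$ universal blocks.
Every permutation of $\Lambda$ that commutes with negation extends to a symmetry, which acts on the
indices of $w,q,p$ and fixes the variables of~$\Phi$.

A winning universal strategy for $\Phi$ gives one for $\Phi^{[m]}$: select $e_1$ or $\bar e_1$, whichever
has the desired value. For the converse we use the following \emph{decoding}. Set all registers to~$0$.
Give $u$ the value of $\ell$ if $p_{u,\ell}$ is its only true selector, and the value $0$ if there is no such~$\ell$.
Set $w$ and $q$ according to their definitions. This satisfies all new clauses, so a strategy that wins
on $\Phi^{[m]}$ falsifies $\phi$ with the decoded values. Thus the two formulas have the same truth value, and
winning universal strategies translate in both directions in polynomial time.

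\section{Symmetry Breakers}\label{sec:breakers}

Let $v_1,v_2,\dots$ be the variables of $\Phi$ in prefix order. The \emph{lex-leader breaker} $\psi$ of a set of
symmetries~\cite{AJS,KS2} is the conjunction of the formulas
\[
 \Bigl(\bigwedge_{j<i}(v_j\leftrightarrow\sigma(v_j))\Bigr)\to(v_i\to\sigma(v_i))
\]
for all $\sigma$ in the set and all existential~$v_i$. A refutation of $\Phi$ \emph{with a breaker} is a
refutation of $P.(\phi\land\psi)$. The set of symmetries and the order within each block are arbitrary.
The clause form of $\psi$ may use existential Tseitin variables, quantified after the variables that define them.

\begin{prop}\label{prop:breaker}
If a calculus has strategy extraction in $\FPNP$, then so does the same calculus with a lex-leader breaker.
\end{prop}
\begin{proof}
We follow the extracted strategy in a simulated play of $P.(\phi\land\psi)$, where Tseitin variables get their
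defined values. We maintain a symmetry $g$ of $\Phi$, initially the identity, that maps the real position to
the simulated one. If the strategy makes the move $\mu$, we play $g^{-1}(\mu)$.
Suppose the opponent has just assigned $X_k$, giving the real position~$h$. Among the symmetries $g'$ for
which $g'(h)$ and $g(h)$ agree before $X_k$, take the first for which the $X_k$-part of $g'(h)$ is
lexicographically least, and replace $g$ by it. Prefix search with an NP oracle finds this symmetry.

Let $\alpha$ be the final simulated assignment. Suppose it violates the constraint for $\sigma$ and
$v_i\in X_k$. Then $\sigma^{-1}(\alpha)$ agrees with $\alpha$ before $v_i$ and is smaller at~$v_i$.
If $g'$ was the symmetry chosen for $X_k$, then $\sigma^{-1}g'$ was a better candidate, a contradiction.
So $\alpha$ satisfies $\psi$ and must falsify~$\phi$. The real assignment $g^{-1}(\alpha)$ then falsifies $\phi$ as well.
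\end{proof}

\section{The Symmetry Rule}\label{sec:rule}

We start with expansion. The last loop of the following refutation is the one used for the parity formulas in~\cite{KS}.

\begin{prop}\label{prop:sel}
The formula $\sel_{k,n}$ has an \Exp+S refutation with at most $2|\mathcal K|+2kn=O(k^3n^3)$ applications of
R and S, and this refutation can be constructed in polynomial time.
Consequently, strategy extraction for \Exp+S and for IR-calc+S is PSPACE-hard.
\end{prop}
\begin{proof}
For $b\in\{0,1\}$, let $\tau_b$ set $u=b$ and all $a_i=0$. Put $y_i=x_i^{\tau_1}$ if $i$ is in an odd-numbered group,
and $y_i=x_i^{\tau_0}$ otherwise. We write $C^\tau$ for the axiom obtained from $C$ and~$\tau$.
\begin{itemize}
\item For each $K\in\mathcal K$ with a negative literal, choose one such literal $\bar z_i$ and put
 $G_K:=D_{K,\bar z_i}^{\tau_0}$. This is $\bar t_K^{\tau_0}$ if $i$ is in an odd-numbered group, and
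 $\bar t_K^{\tau_0}\lor y_i$ otherwise.
\item For each $K\in\mathcal K$ with only positive literals, derive
 \[ B_K^{\tau_1},\ C_K^{\tau_0}\by R G_K:=\Bigl(\bar t_K^{\tau_0}\lor\bigvee_i y_i\Bigr), \]
 where $i$ ranges over the indices in odd-numbered groups with $z_i\in K$.
\item Resolve $E^{\tau_0}$ with all the $G_K$. The result is $V_{kn}$, where $V_j:=(y_1\lor\dots\lor y_j)$.
 Every $y_i$ does occur, because of $K=\{z_i\}$ or $K=\{\bar z_i\}$.
\item For $j=kn,\dots,1$, derive
 \[ V_j,\ \sigma_j\by S(V_{j-1}\lor\bar y_j)\qquad\text{and}\qquad V_j,\ (V_{j-1}\lor\bar y_j)\by R V_{j-1}. \]
 Here $\sigma_j$ changes no annotation, since $a_j$ is quantified after $x_1,\dots,x_j$.
\end{itemize}
The clause $V_0$ is empty. The hardness claim follows from~\eqref{eq:move} with $k=n$.
\end{proof}

Without S, the calculus needs $2^n$ axioms when $k\geq3$. Indeed, with fewer axioms some value $\xi$ of
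$\mathbf a_3$ is never used. Let $c$ describe the clauses for $\mathbf z_3=\mathbf z_2$. If $u=1$, let the
existential player choose $\mathbf x_3=\mathbf a_2$. If $u=0$, let this player choose $\mathbf x_2=\xi$ and mark
one violated clause with $t_K$. This satisfies all the axioms used.

For reduction calculi, we adapt the extraction method of~\cite{BJ,BBCP}. First we say when a line $L$ of a
refutation is \emph{false} under a total assignment~$\alpha$. For a circuit this is clear. For \LQU+S
we follow~\cite{BJJW} and give each variable of $L$ a \emph{falsifying value}. For an unmerged literal, it
is the value that makes the literal false. For a merged variable $u$, it is inherited from a premise:
\begin{itemize}
\item at a resolution step with $u$ in both premises, from the premise whose pivot literal is false under~$\alpha$;
\item at any other resolution or reduction step, from the premise containing $u$;
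\item if $L=\sigma(L')$, by applying $\sigma$ to the falsifying values of $L'$ under $\sigma^{-1}(\alpha)$.
\end{itemize}
This value is found in polynomial time by following one path in the refutation, and it depends only on the
blocks before~$u$. The clause is false if $\alpha$ gives all its variables their falsifying values.

Now let $h$ be a position at which $U_k$ is to be assigned. A clause is \emph{lost} at $h$ if $h$ assigns all its
existential variables, and all its variables assigned by $h$ have their falsifying values. A move is then
\emph{good} if it gives the falsifying values to the variables of the clause in~$U_k$. A circuit is lost at $h$ if it
has no variable after $U_k$ and is falsified by $h$ together with some move, and such moves are good.
For a symmetry $g$, statements about $g(L)$ and $\alpha$ or $h$ refer to $L$ and $g^{-1}(\alpha)$ or $g^{-1}(h)$.
The definitions give the following properties.
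\begin{enumerate}
\item[(P1)] If the conclusion of a resolution step or a propositional inference is false under $\alpha$, then so is
 one of its premises.
\item[(P2)] After a good move and any reply, a lost line is still lost, or false if the play is over.
\item[(P3)] If the conclusion of a reduction on a variable of $U_k$ is false under $\alpha$, then the premise is
 lost at the part of $\alpha$ before~$U_k$. Given $\alpha$, good moves for the premise from there on can be computed in
 polynomial time.
\end{enumerate}
For a circuit, the first move in (P3) is that of $\alpha$ with the reduced variable set to the substituted constant,
and later moves are arbitrary.

\begin{prop}\label{prop:red}
Q-Res+S, \LQU+S and \EFred+S have strategy extraction in $\FPNP$.
\end{prop}
\begin{proof}
Let $L_1,L_2,\dots$ be the refutation. At each position, find the least $i$ such that $g(L_i)$ is lost for some
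symmetry $g$, and make a good move for $g(L_i)$. The last line is always lost, so $i$ exists. A symmetry and a good move
can be verified in polynomial time, so an NP oracle finds $i$, $g$ and the move.

Let $\alpha$ be the final assignment, and let $i$ be least such that some $g(L_i)$ is false under~$\alpha$.
By (P2), the indices chosen during the play never increase, and none of them is smaller than~$i$.
By minimality and (P1), $L_i$ is not obtained by resolution or a propositional inference.
It is not $\sigma(L_j)$ with $j<i$, since $(g\sigma)(L_j)$ would be false.
If it were obtained from $L_j$ by reduction, then by (P3) an index at most $j<i$ would have been chosen during the play.
Hence $L_i\in\phi$, and $\alpha$ falsifies the clause $g(L_i)$ of~$\phi$.
\end{proof}

The oracle cannot be dropped unless $\mathrm P=\mathrm{NP}$, because $\sel_{1,n}$ has short refutations in Q-Res+S.
Resolve $E$ with $C_K$ for each positive $K$ and with one $D_{K,\bar z_i}$ for each other~$K$.
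Reduce all universal literals, and resolve with the $B_K$ to get $\bar u\lor x_1\lor\dots\lor x_n$.
The loop above yields $\bar u$, which reduces to the empty clause.

\section{Circuit Expansions}\label{sec:cexp}

The axioms of an \Exp\ refutation describe several plays with fixed universal moves against the same opponent.
We now let the moves in each play depend on the answers in earlier plays. For assignments to the
universal variables, $=_k$ means agreement on $U_1,\dots,U_k$. For assignments to the existential variables, it means
agreement on $X_0,\dots,X_k$.

\begin{defn}
A \emph{CExp refutation} of $\Phi$ with $s$ rounds uses copies $x^1,\dots,x^s$ of the tuple of existential variables.
It consists of circuits $F_1,\dots,F_s$, which compute values $u^i=F_i(x^1,\dots,x^{i-1})$ for the universal
variables, and an EF refutation of
\begin{equation}\label{eq:cexp}
 \bigwedge_{i=1}^s\phi(u^i,x^i)\ \land\ \bigwedge_{i<j}\ \bigwedge_{k=0}^d\bigl(u^i=_ku^j\to x^i=_kx^j\bigr).
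\end{equation}
\end{defn}

We call the second part of~\eqref{eq:cexp} \emph{consistency}. CExp is sound, because the answers of a winning
existential strategy would satisfy~\eqref{eq:cexp}.

To obtain EF proofs we use Cook's theorem~\cite{Coo,Kra}: the propositional translations of a universal statement provable in
the theory PV have EF proofs that can be constructed in polynomial time. We apply it only to statements about explicit
polynomial-time algorithms whose proofs use induction on polynomial-time properties, which PV allows.
The formulas, refutations, circuits and trees involved are part of the input of these algorithms.

\begin{prop}\label{prop:upper}
A refutation of $\Phi$ or of $\Phi^{[m]}$ in Q-Res+S, \LQU+S, \EFred+S, \Exp+S or IR-calc+S can be turned into a
CExp refutation of $\Phi$ in polynomial time.
\end{prop}
\begin{proof}
First let $L_1,L_2,\dots$ be a refutation of~$\Phi$. We walk from its last line to an axiom and play rounds on the way.
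The circuit $F_i$ simulates the walk up to its $i$th round. Unused rounds get the value $0$ for all universal variables.

For IR-calc+S, and hence for \Exp+S, a state consists of a line $L_i$, a symmetry $g$ and a total assignment $\rho$ to the
universal variables. The invariant is that for every $l^\tau\in L_i$, some round played so far agrees with
$g(\tau\circ\rho)$ on the universal blocks before $l$ and falsifies~$g(l)$. It holds for the empty clause with any $g$ and~$\rho$.
\begin{itemize}
\item If $L_i=\sigma(L_j)$, go to $(L_j,g\sigma,\sigma^{-1}(\rho))$.
\item If $L_i$ is the instantiation of $L_j$ by $\alpha$, go to $(L_j,g,\alpha\circ\rho)$.
\item If $L_i$ is a resolvent on $x^\tau$, play a round with $g(\tau\circ\rho)$. Go to the premise whose pivot
 literal $l^\tau$ has $g(l)$ false in this round.
\item If $L_i$ is the axiom for $C$ and $\tau$, play a round with $g(\tau\circ\rho)$ and stop.
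\end{itemize}
The first three steps preserve the invariant. The last round falsifies the universal literals of $g(C)\in\phi$.
By the invariant and consistency, it also falsifies the existential ones.

For the reduction calculi, we start with an arbitrary round. The invariant is that $g(L_i)$ is false in the most
recent round. At $L_i=\sigma(L_j)$ we replace $g$ by $g\sigma$, and at a resolution step or a propositional inference we use~(P1).
At a reduction on $U_k$ with premise $L_j$, we play one round for each $r=k,\dots,d$. It repeats the universal moves of
the previous round before $U_r$, makes the good move for $g(L_j)$ from (P3) on $U_r$, and sets later universal variables to~$0$.
By consistency, the position before $U_r$ is the same as in the previous round. So by (P2), $g(L_j)$ is false in the last
of these rounds. The walk again ends with a falsified clause of~$\phi$.

In both cases, induction along the walk shows in PV that~\eqref{eq:cexp} is false, which gives the EF refutation.

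If the given refutation is one of $\Phi^{[m]}$, we get a CExp refutation of~$\Phi^{[m]}$. Round by round, substitute the
decoding from Section~\ref{sec:families} for all existential variables outside $X_0\cup\dots\cup X_d$.
The decoded $u^i$ are circuits in $x^1,\dots,x^{i-1}$. The decoding satisfies the new clauses, and rounds
that agree on the first $k$ selector blocks have $u^i=_ku^j$. So EF proves that \eqref{eq:cexp} for $\Phi$ implies
the substituted formula~\eqref{eq:cexp} for~$\Phi^{[m]}$.
\end{proof}

For the converse, we work in \Exp+S on~$\Phi^{[m]}$. We allow weakening, which can be removed at the end by replacing
each clause with a subclause.

A \emph{labelled tree} $T$ is a possibly empty rooted tree of height at most $d$ in which each node $v$ of depth $k$
has a register $y_v$ for each $y\in U_k\cup X_k$, where $U_0=\emptyset$. These registers are the \emph{labels} of $T$, and
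they must be pairwise distinct. We call them $U$-labels and $X$-labels. Let $\tau_v$ make $p_{u,u_\nu}$ true
for all $U$-labels $u_\nu$ on the path from the root to $v$, and all other selectors false. For $\Gamma\subseteq\mathcal L$, put
\[
 [T,\Gamma]:=\bigvee_{K\in\Gamma}\bar w_K\ \lor\ \bigvee_{v\in T}\ \bigvee_{x\in X_{\mathrm{depth}(v)}}\bar q_{x,x_v}^{\,\tau_v}.
\]
This clause says that the registers cannot both satisfy $\Gamma$ and record the opponent's answers along all branches of~$T$.

Let $A$ be a circuit of fan-in at most two whose inputs are registers. Let $\Gamma_A$ consist of the defining
clauses of its gates and the unit clause asserting its output gate. The gates are placed on further registers that
are not labels; by S, it does not matter on which. Put $\<T,A>:=[T,\Gamma_A]$. For a node $v$ of depth $d$, let $\phi_v$ be
$\phi$ with every variable replaced by its label on the path to~$v$.

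\begin{prop}\label{prop:steps}
Suppose $m$ exceeds a suitable fixed polynomial in the sizes of $\Phi$ and of the trees, circuits and EF proofs involved.
Then each of the following steps has a derivation that can be constructed in time polynomial in~$m$.
\begin{enumerate}
\item[(a)] In $\<T,A>$, permute the registers or add nodes to $T$.
\item[(b)] In $\<T,A>$, substitute circuits for inputs of $A$ that are not labels of $T$.
\item[(c)] From $\<T,A_1>,\dots,\<T,A_r>$ derive $\<T,A>$, given an EF proof of $A\to A_1\lor\dots\lor A_r$.
\item[(d)] In $\<T,A>$, delete a leaf none of whose $X$-labels is an input of $A$.
\item[(e)] Derive $\<T,\neg\phi_v>$ for a node $v$ of depth $d$.
\end{enumerate}
\end{prop}
\begin{proof}
We begin with two ways of shrinking $\Gamma$, each taking a constant number of steps.

\emph{Consequences.} Let $K$ follow from a constant number of clauses $K_1,\dots,K_r\in\Gamma$. The definitions of the $w$-variables
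imply $\bar w_{K_1}\lor\dots\lor\bar w_{K_r}\lor w_K$. Only a constant number of variables are involved,
so resolution derives this clause in a constant number of steps. It takes us from $[T,\Gamma\cup\{K\}]$ to $[T,\Gamma]$.

\emph{Gates.} Let $\Delta$ define a register $e$ as a gate, where $e$ is not a label and does not occur in~$\Gamma$.
The symmetry negating $e$ fixes $[T,\Gamma]$, including its annotations. It therefore maps $[T,\Gamma\cup\Delta]$ to
$[T,\Gamma\cup\Delta']$, where $\Delta'$ defines $\bar e$ as the same gate. Every assignment satisfies $\Delta$ or $\Delta'$.
So $\bigvee_{K\in\Delta}\bar w_K$, $\bigvee_{K\in\Delta'}\bar w_K$ and the definitions of these $w_K$ have a refutation of
constant size. Carrying the remaining literals along, we get from $[T,\Gamma\cup\Delta]$ to $[T,\Gamma]$.

(a) These are instances of S and of weakening.

(b) Rename the inputs in question to fresh registers, and use these as the output gates of the substituted circuits.
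Adding the definitions of the new gates is a weakening.

(c) Place the gates of $A,A_1,\dots,A_r$ on disjoint registers, and let $o_j$ be the output of~$A_j$.
Let $\Gamma_0$ consist of $\Gamma_A$, the gate definitions of the $A_j$, and the units~$\bar o_j$.
Introduce a gate for every subformula and extension variable of the EF proof. In the usual way, this gives a sequence
$\Gamma_0\subseteq\dots\subseteq\Gamma_t\subseteq\mathcal L$ of polynomial length in which each step adds either the
definition of a fresh gate or a consequence of a constant number of clauses, and $\Gamma_t$ contains two
complementary units. The clause $[T,\Gamma_t]$ follows from the definitions for these two units. Going backwards through the
sequence, we obtain $[T,\Gamma_0]$. Next remove each unit $\bar o_j$, using $\<T,A_j>$ and the derivable clause
$w_{\{o_j\}}\lor w_{\{\bar o_j\}}$. Finally remove the gates of the $A_j$, starting from the outputs.

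(d) Let $v$ be the leaf and $x_v$ one of its $X$-labels. The annotations select only $U$-labels. So negating the
register $x_v$ changes just one literal of the clause, namely $\bar q_{x,x_v}^{\,\tau_v}$ into $\bar q_{x,\bar x_v}^{\,\tau_v}$.
The definitions of the $q$-variables, instantiated by $\tau_v$, yield $q_{x,x_v}^{\tau_v}\lor q_{x,\bar x_v}^{\tau_v}$.
Two resolution steps remove the literal. Repeat this for every $X$-label of~$v$.

(e) Let $C\in\phi$ and start from the axiom~$C^{\tau_v}$. For $l\in C$, let $\hat l$ be the corresponding literal of~$\phi_v$.
If the variable of $l$ is in some $U_k$, a selector clause gives the axiom $\bar l^{\,\tau_v}\lor\hat l$.
If it is in some $X_k$, a $q$-definition gives the same clause with one additional literal, which belongs to $[T,\emptyset]$.
Resolving with these clauses and with the $w$-definitions gives $[T,\Gamma]$, where $\Gamma$ consists of the units
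$\neg\hat l$ for $l\in C$. These units follow by unit propagation from $\Gamma_A$ for $A=\bigwedge_{l\in C}\neg\hat l$.
So weakening and removal of consequences give $\<T,A>$. Combine the results for all $C$ by~(c).
\end{proof}

One obstacle remains. The lifting has no clauses for consistency, so two recorded plays are known to have the same answers only
where they share a node of~$T$. The tree formed by the rounds of a CExp refutation depends on the opponent's answers,
and it can have exponentially many shapes. A clause describes one shape, and S cannot change it.
We therefore keep the rounds inside one tree that contains all these shapes, and use S to rearrange them before each new round.

\begin{prop}\label{prop:lower}
There is a polynomial $p$ with the following property. Let $\pi$ be a CExp refutation of $\Phi$ with $s$ rounds, and let
$M=\min\{s^{1+\log_2d},\,2^ds^2\}$. For every $m\geq p(|\pi|+M)$, an \Exp+S refutation of $\Phi^{[m]}$ can be constructed
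from $\pi$ in time polynomial in~$m$.
\end{prop}
\begin{proof}
\emph{The tree.} The sequences of at most $d$ positive integers form a tree under the prefix order.
We call sequences of length $d$ \emph{addresses}. Let $H$ be the subtree of all sequences whose product is at most~$s$.
An integer $r\leq s$ has at most $\log_2s$ prime factors, and hence at most $d^{\log_2s}$ ordered factorizations into $d$
factors. So $H$ has at most $s^{1+\log_2d}$ leaves. The number of leaves is also at most
\[
 \sum_{r_1,\dots,r_d\geq1}\Bigl(\frac s{r_1\cdots r_d}\Bigr)^2\leq2^ds^2 .
\]
Thus $|H|\leq(d+1)M$. Fix labels for~$H$. For a leaf $a$, let $u[a]$ and $x[a]$ be the tuples of $U$-labels and
$X$-labels on its branch.

Given a list of addresses, the \emph{weight} of a node is the number of list entries that extend it.
The list is \emph{sorted} if the weights of the children $1,2,\dots$ of every node are non-increasing.
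In that case the $r$th child has at most $1/r$ of the weight of its parent. Hence a sorted list of at most $s$
addresses lies in~$H$.

\emph{The invariant.} For $0\leq i\leq s$, let $I_i$ be a circuit that reads the labels of $H$ and further registers
encoding addresses $a^1,\dots,a^i$, and checks the following conditions.
\begin{enumerate}
\item[(I1)] The list $a^1,\dots,a^i$ is sorted and lies in $H$.
\item[(I2)] $u[a^j]=F_j(x[a^1],\dots,x[a^{j-1}])$ for all $j\leq i$.
\item[(I3)] Whenever $u[a^j]=_ku[a^{j'}]$, the addresses $a^j$ and $a^{j'}$ have the same first $k$ entries.
\end{enumerate}
Under $I_s$, the tuples $x^j=x[a^j]$ give $u^j=u[a^j]$ by (I2), and they are consistent by (I3).
So $\pi$ yields an EF proof of $I_s\to\bigvee_a\neg\phi_a$, where $a$ ranges over the leaves of~$H$.
Steps (e) and (c) give $\<H,I_s>$. We show below how to get from $\<H,I_{i+1}>$ to $\<H,I_i>$.
We may take $I_0$ to be the constant~$1$. From $\<H,I_0>$, delete all nodes by (d), and remove the constant gate as in the
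proof of Proposition~\ref{prop:steps}. This leaves the empty clause.

\emph{Placing a new round.} Let $i<s$, and consider values of the registers that satisfy~$I_i$. Put
\[
 t=F_{i+1}(x[a^1],\dots,x[a^i]).
\]
Let $k\leq d$ be maximal such that $t=_ku[a^j]$ for some $j$, and let $v=(v_1,\dots,v_k)$ be the corresponding prefix of~$a^j$.
By (I3), $v$ does not depend on~$j$. If $i=0$, let $k=0$ and let $v$ be the root.

We define an address $b$ and rearrange the list. For $h=1,\dots,k$ in turn, let $b_h$ be least such that
\begin{equation}\label{eq:swap}
 (b_1,\dots,b_{h-1},b_h)\qquad\text{and}\qquad(b_1,\dots,b_{h-1},v_h)
\end{equation}
have the same weight in the current list, and exchange the subtrees rooted at these two nodes.
Let $\beta$ be the composition of these exchanges. It is an automorphism of the tree of all sequences, and
$\beta(v)=(b_1,\dots,b_k)$. Complete this sequence to an address $b$ by repeatedly taking the first child of weight zero.

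Exchanging siblings of equal weight keeps a list sorted, so $\beta(a^1),\dots,\beta(a^i)$ is sorted.
For this list, every nonempty prefix of $b$ is the first among its siblings to have its weight.
Raising the weights of these prefixes by one therefore keeps the order. So
\begin{equation}\label{eq:list}
 \beta(a^1),\dots,\beta(a^i),b
\end{equation}
is sorted, and it lies in~$H$.

By~\eqref{eq:swap}, the pair $(v,b)$ determines $k$ and~$\beta$. For each node $v$ and leaf $b$ of $H$, let $J_{v,b}$ be the
circuit that checks $I_i$ and checks that the procedure produces $(v,b)$. We have just proved
$I_i\to\bigvee_{v,b}J_{v,b}$, by an argument available in PV. There are at most $|H|^2$ pairs, so by (c) it suffices
to derive each $\<H,J_{v,b}>$.

\emph{One pair.} Fix $(v,b)$, and with it $k$ and~$\beta$. Let $H_0$ consist of the nodes $\nu\in H$ such that
$\beta(\nu)\in H$ and, if $k<d$, $\beta(\nu)$ does not have the prefix $(b_1,\dots,b_{k+1})$.
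This set is closed under prefixes and contains~$v$. Under $J_{v,b}$ it contains $a^1,\dots,a^i$, because the
excluded prefix has weight zero after the exchanges.

Let $H'$ be the tree $H$ with new labels: for $\nu\in H_0$, the node $\beta(\nu)$ gets the old labels of $\nu$, and all other
nodes get fresh registers. Rename the registers in $\<H,I_{i+1}>$ accordingly by (a), and substitute the
list~\eqref{eq:list} for the addresses by~(b). Call the result $\<H',I'>$.
Let $G$ be the conjunction of $J_{v,b}$, which reads the old labels, and the condition that in $H'$ the $U$-labels at depths
$k+1,\dots,d$ of the branch $b$ equal the corresponding blocks of~$t$. These $U$-labels are fresh registers.

We claim that $G\to I'$. Assume~$G$. Condition (I1) for the list~\eqref{eq:list} was shown above.
For $j\leq i$, the branch $\beta(a^j)$ of $H'$ has the labels of the branch $a^j$ of $H$, so (I2) and (I3) persist among the
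old rounds. The branch $b$ of $H'$ has the labels of the path to $v$ down to depth $k$, so all its $U$-labels
agree with~$t$. This is (I2) for the new round. Finally, suppose that $t=_hu[a^j]$. Then $h\leq k$ by the maximality of~$k$.
By the old (I3), $a^j$ and $v$ have the same first $h$ entries, and hence so do $\beta(a^j)$ and~$b$.
This proves (I3) and the claim.

This argument is again available in PV, so (c) gives $\<H',G>$. The circuit $G$ reads no fresh $X$-label.
By (d) we can delete all nodes outside $\beta(H_0)$, leaves first. What remains is the labelled tree $H_0$ up to the names of
its nodes, so we have $\<H_0,G>$. The fresh registers read by $G$ are no longer labels. Substituting the blocks of $t$ for them
by (b) and applying (c) gives $\<H_0,J_{v,b}>$, and (a) gives $\<H,J_{v,b}>$.

In total we have used $O(s|H|^3)$ steps from Proposition~\ref{prop:steps}. All trees, circuits and EF proofs in them can be
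constructed in time polynomial in $|\pi|+M$.
\end{proof}

\section{Consequences}\label{sec:cons}

The formulas $\sel_{3,n}$ have nine quantifier blocks and polynomial-size refutations in \Exp+S.
Suppose that they have polynomial-size refutations in a calculus with strategy extraction in $\FPNP$.
Taking these refutations as advice, \eqref{eq:move} gives $\Sigma_3^p\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$.
The polynomial hierarchy then collapses, by the Karp--Lipton theorem~\cite{KL} relative to an NP oracle.
Since lifting preserves strategies, the same holds for $\sel_{3,n}^{[m]}$.
Propositions~\ref{prop:breaker} and~\ref{prop:red}, together with polynomial-time strategy extraction for
\Exp\ and IR-calc~\cite{BCJ}, now give the following.

\begin{prop}\label{prop:sep}
Unless the polynomial hierarchy collapses, neither $\sel_{3,n}$ nor any of its liftings has refutations of size polynomial in $n$ in
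\begin{itemize}
\item Q-Res, \LQU\ or \EFred, with S, a lex-leader breaker, or both;
\item \Exp\ or IR-calc with a lex-leader breaker and without S.
\end{itemize}
In particular, under this assumption none of these calculi simulates \Exp+S.
\end{prop}

When S and a breaker are combined, S refers to the symmetries of the augmented formula.
With $\sel_{n,n}$ in place of $\sel_{3,n}$, the weaker assumption
$\mathrm{PSPACE}\not\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$ suffices.
Removing the assumption altogether would give a superpolynomial lower bound for \EFred, and hence either such a bound for EF or
$\mathrm{PSPACE}\not\subseteq\mathrm P/\mathrm{poly}$~\cite{BBCP}.

In the other direction, Propositions~\ref{prop:upper} and~\ref{prop:lower} show that \Exp+S and IR-calc+S on liftings have
the same strength as CExp on the original formulas, up to the overhead stated there. They also give the following.

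\begin{prop}\label{prop:all}
Let $\Phi$ have $d$ universal blocks and a refutation of size $N$ in Q-Res+S, \LQU+S, \EFred+S or IR-calc+S.
Then, for an $m$ that depends only on $N$ and $d$, the lifting $\Phi^{[m]}$ has an \Exp+S refutation of size at most
\[
 \min\{N^{O(1+\log d)},\ (2^dN)^{O(1)}\}.
\]
\end{prop}

For a bounded number of blocks, at least nine, the known order is thus reversed up to lifting:
\Exp+S simulates \EFred+S with polynomial overhead, and the converse fails unless the polynomial hierarchy collapses.
Some re-encoding is unavoidable, since S has no effect on a formula without symmetries.
We do not know whether the quasi-polynomial overhead is necessary when the number of blocks is large.

\end{document}
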